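# Noise Limits of Riemannian Embeddings for the Identification of Error-in-Variables Switched Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much noise can be tolerated when segments of a switched ARX record are compared through a manifold distance between regularized Gram matrices. We consider subsystems of input and output order $n/2\ge2$ separated by an angle $\theta$, and segments of informativity $\sigma=1/(n\kappa)$, $\kappa\ge3$. In the worst case over data and bounded noise, the best test tolerates a relative noise power of order $\sigma\sin^2\theta$. Thresholding the Jensen-Bregman Log-Det divergence (JBLD) loses a factor $(\kappa^2/(2\kappa-1))^{n/2}$, thresholding the affine invariant Riemannian metric loses $(2\kappa-1)^{\sqrt{n/2}}$, and the best congruence invariant test loses $1/\sigma$. All these rates are exact up to absolute constants. Moreover, denoising does not repair the JBLD: for Gaussian noise and small $\theta\sqrt\kappa$, any segmentwise preprocessing that nearly preserves the covariance of the lagged data needs a signal-to-noise energy ratio exponential in $n$. For the Riemannian metric, in contrast, rank truncation with a very small regularizer reduces the loss to $O(1/\sigma)$. An explicit example shows the resulting failure of spectral clustering.**

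***Index Terms*—Error in Variables Identification, Switched Systems, Log-Det Divergence, Lower Bounds.**

## I. Introduction

Identifying a switched system requires deciding which portions of a record obey the same dynamics. Switching regression is NP-hard in general [3], and noise on both inputs and outputs adds to the difficulty. Methods for noisy measurements include moment corrections for long records [4] and, recently, stochastic optimization [5].

Sznaier, Zhang and Camps [1], building on [2], proposed a fast geometric alternative. They map each segment to a regularized Gram matrix and compare these matrices with the JBLD [8], a cheap substitute for the Affine Invariant Riemannian Metric (AIRM). Their guarantees for segmentation and clustering rest on one property: at low noise, a threshold separates the pairs of segments that share a subsystem from those that do not.

The guaranteed noise level is very small. Let $n$ be the number of coefficients, $\theta$ the angle between subsystems and $\sigma=1/(n\kappa)$ the informativity of the data. To leading order in the regularizer $\epsilon$, the separation condition in [1, Theorem 3] reads

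$$\epsilon<\sigma(1-\cos\theta)^{n+1}\kappa^{-2n},\tag{1}$$

and the admissible noise variance is proportional to $\epsilon$. Since (1) is only sufficient, it leaves open whether the exponential dependence on $n$ comes from the analysis, the regularization, or the geometry. Perturbation bounds are available for distances between Hankel column spaces [6], [7], but we know of no lower bound for Gram matrix embeddings.

This paper settles the question in the worst case, for equal input and output orders and $\kappa\ge3$. The angle factor in (1) can be improved to $\sin^2\theta$, and $\kappa^{-2n}$ to $((2\kappa-1)/\kappa^2)^{n/2}$, but no further. We also find the exact rates for the AIRM and for the best congruence invariant test.

Our main result shows that, for small angles, the exponential loss of the JBLD is geometric. It survives any segmentwise denoiser that approximately retains the covariance of the lagged data, whatever parameter estimate and residual variance the denoiser reports. The AIRM does not share this defect, so replacing it by the JBLD has an exponential cost.

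The proof splits the JBLD into an excitation term and a hyperbolic term, and applies a grid argument to the latter. The splitting is a Schur complement computation akin to the formula for the Gaussian Bhattacharyya distance [13]. The grid argument adapts the bramble proof that grids have large treewidth [14], guided by the tree-like nature of hyperbolic space [15]. Other obstructions for grids in the hyperbolic plane appear in [16].

Section II introduces the notation and the problem. Section III states the results, Section IV gives an example, and Section V concludes. Proofs are collected in the Appendix.

## II. Preliminaries

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal S^d_{++}$ | positive definite $d\times d$ matrices |
| $\lambda_i(X)$ | $i$-th largest eigenvalue of $X$ |
| $\lambda_i(X,Y)$ | $i$-th largest eigenvalue of $Y^{-1}X$ |
| $e_0,\dots,e_n$ | standard basis of $\mathbb R^{n+1}$ |
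| $A(X)$ | $X$ with row and column $0$ deleted |
| $c,C$ | positive absolute constants, which may change between occurrences |
| $x\asymp y$ | $cy\le x\le Cy$ |

### B. Distances between Positive Definite Matrices

Let $f(x)\doteq\log\frac{1+x}{2\sqrt x}$. The JBLD is

$$J(X,Y)\doteq\log\det\tfrac{X+Y}2-\tfrac12\log\det XY=\sum_i f(\lambda_i(X,Y)).$$

Let $d_p(X,Y)$ be the $\ell_p$ norm of the vector $(\log\lambda_i(X,Y))_i$. This is a metric for each $1\le p\le\infty$ [9, Ch. 6]. The AIRM is $d_2$, and $d_\infty$ is Thompson's metric [10]. All of these are invariant under congruence, $(X,Y)\mapsto(VXV^T,VYV^T)$ with $V$ invertible. By simultaneous diagonalization, two pairs with the same $\lambda_i$ are congruent.

Every $F\in\mathcal S_{++}^{n+1}$ has a unique representation

$$F=\begin{bmatrix}h^2+\vartheta^TA\vartheta&\vartheta^TA\\A\vartheta&A\end{bmatrix},\qquad h>0.\tag{2}$$

For a Gram matrix, $A$ is the covariance of the lagged data, $\vartheta$ the least squares estimate, and $h^2$ the residual variance.

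**Lemma 1.** *(i) $|J(X,Y)-J(X',Y)|\le\frac12d_1(X,X')$.*

*(ii) For $F,F'$ written as in (2),*

$$J(F,F')=J(A,A')+\log\frac{h^2+h'^2+(\vartheta-\vartheta')^T(A^{-1}+A'^{-1})^{-1}(\vartheta-\vartheta')}{2hh'}.$$

### C. Problem Statement

We consider subsystems of orders $n_a=n_b=k\ge2$ and put $n=2k$. The noiseless regressor is

$$r_t=[\,y_t\;\;u_{t-1}\cdots u_{t-k}\;\;y_{t-1}\cdots y_{t-k}\,]^T .$$

A subsystem is a vector $m$ with $m_0=-1$. A *segment* of this subsystem consists of the samples in $H=[r_1\cdots r_N]$, where $N\ge n+1$ and $m^TH=0$. Let $G=HH^T/\|H\|_F^2$. Fix $\kappa\ge3$ and $\theta\in(0,\pi/2]$, and put $\sigma=1/(n\kappa)$ and $s=\sin\theta$. We assume:

- **A.1** *Informativity.* Each segment satisfies $\lambda_n(G)\ge\sigma$.
- **A.2** *Separation.* Two segments under comparison are either *alike*, meaning that they have the same subsystem, or *unlike*, meaning that the lines spanned by their subsystems form an angle of at least $\theta$.

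Additive noise on the samples turns $H$ into $H+E$, where $E$ has the same Hankel structure. The noise has *level* $\delta$ if $\|E\|_2^2\le\delta\|H\|_F^2$. Up to a permutation of coordinates, the embedding of [1] is

$$\hat G(\epsilon)=\frac{(H+E)(H+E)^T}{\|H+E\|_F^2}+\epsilon I.$$

A test *tolerates* $\delta$ if it correctly decides between alike and unlike for every pair satisfying A.1–A.2 and all noise of level $\delta$.

**Problem 1.** *Find the supremum of the tolerated levels for:*

- *arbitrary tests ($\delta_{\rm all}$);*
- *congruence invariant tests on $(\hat G(\epsilon),\hat G'(\epsilon))$ ($\delta_{\rm inv}$);*
- *tests that answer "alike" when $d_2(\hat G(\epsilon),\hat G'(\epsilon))\le\tau$ ($\delta_R$);*
- *tests that answer "alike" when $J(\hat G(\epsilon),\hat G'(\epsilon))\le\tau$ ($\delta_J$).*

*The test, including $\epsilon>0$ and $\tau$, may depend on $n,\kappa,\theta,\delta$.*

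## III. Limits of Manifold Based Comparison

### A. Exact Noise Tolerance

Define

$$\Lambda_J\doteq\Big(\frac{\kappa^2}{2\kappa-1}\Big)^{n/2},\qquad\Lambda_R\doteq(2\kappa-1)^{\sqrt{n/2}}.$$

**Theorem 1.** *For all even $n\ge4$, $\kappa\ge3$ and $\theta\in(0,\pi/2]$,*

$$\delta_{\rm all}\asymp\sigma s^2,\qquad\delta_{\rm inv}\asymp\sigma^2s^2,\qquad\delta_R\asymp\frac{\sigma s^2}{\Lambda_R},\qquad\delta_J\asymp\frac{\sigma s^2}{\Lambda_J}.$$

*A threshold on $d_\infty$ attains the rate of $\delta_{\rm inv}$. The impossibility statements already hold for finite impulse response (FIR) subsystems with at most two nonzero coefficients.*

The first rate is a benchmark, attained by classical total least squares through standard perturbation theory [11], [12]. The other three arise because a change of subsystem can move as few as two of the $\lambda_i$, whereas a change of input can move $n$ of them.

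In [1], informativity is imposed on every window of at least $n+1$ regressors. The segments constructed for Theorems 1 and 2 either consist of one such window or have period $n$. In the periodic case, counting complete periods shows that every such window has informativity at least $\sigma/2$. For $\kappa\ge6$, the impossibility results therefore hold under that stronger requirement, with $\kappa/2$ in place of $\kappa$.

### B. Denoising Does Not Repair the JBLD

One might try to replace $\hat G(\epsilon)$ by a better estimate, obtained for instance by bias compensation, shrinkage or structured low rank approximation. One might also hope that random noise averages out over long segments. We address both possibilities together.

Suppose that all samples carry independent $\mathcal N(0,\nu^2)$ noise, with $\nu>0$. A *front end* is any measurable map from the noisy samples of one segment to a matrix $F\in\mathcal S^{n+1}_{++}$. It may depend on all problem parameters, and may be randomized independently for each segment.

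Let $\mathcal C_N$ be the set of segments with $N$ regressors that satisfy A.1, have $\|H\|_F^2\ge N$, and come from an FIR subsystem with $\|m\|\le2$.

**Theorem 2.** *Let $N\ge2n$ be a multiple of $n$, let $s\sqrt\kappa\le2^{-10}$, and let $\alpha\ge0$. Suppose that a front end and a threshold $\tau$ have the following properties.*

*(a) For each segment in $\mathcal C_N$, $d_\infty(A(F),A(G))\le\alpha$ with probability at least $0.999$.*

*(b) For each alike or unlike pair in $\mathcal C_N$, the test $J(F,F')\le\tau$ is correct with probability at least $0.999$.*

*Then*

$$1+\frac{Ns^2}{n\nu^2}\ \ge\ \frac c\kappa\,\Lambda_J\exp\big(-3n\alpha-220\,ns\sqrt\kappa\big).\tag{3}$$

*In particular, the left side is at least $ce^{n/60}$ if $\alpha\le1/50$.*

Condition (a) does not constrain $\vartheta$ or $h$. It is also mild. If $\|m\|\le2$, every unit $x\perp e_0$ has a component of norm at least $1/2$ in $m^\perp$, so $A(G)\succeq\sigma I/4$. Hence, for $\alpha\le1$, the inequality in (a) holds whenever $\|F-G\|_2\le\alpha\sigma/8$.

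At fixed noise variance and small $\alpha$, the JBLD thus needs exponentially long segments. Total least squares needs only

$$N\ge C(n\nu^2+n^2\nu^4)/(\sigma s)^2\tag{4}$$

to be correct with probability $0.999$ on the same pairs (see the Appendix).

The geometric ingredient of Theorem 2 is the following lemma. For points $x=(p,h)$ of $\mathbb R^n\times(0,\infty)$, let

$$\Gamma(x,x')\doteq\frac{h^2+h'^2+\|p-p'\|^2}{2hh'}.$$

This is the hyperbolic cosine of their distance in the upper half space model.

**Lemma 2.** *Let $K\ge2$ be even, and color the grid $\{0,\dots,K\}^2$ as a chessboard. Attach an independent random point $x_a$ to each vertex $a$. Suppose that $\Pr[\Gamma(x_a,x_b)\le R]\ge0.99$ for all adjacent $a,b$. Then there are vertices $a,b$ of the same color, differing by at least $K/2$ in one coordinate, such that*

$$\Pr[\Gamma(x_a,x_b)\le18K^2R]\ge1/16.$$

### C. Denoising Repairs the AIRM

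Let $\tilde G$ be obtained from $\hat G(0)$ by setting its smallest eigenvalue to zero.

**Theorem 3.** *If $0<\epsilon\le\frac{\sigma s^2}{16}\exp(-n\log^2\frac4\sigma)$, then a threshold on $d_2(\tilde G+\epsilon I,\tilde G'+\epsilon I)$ tolerates $\delta=2^{-11}\sigma^2s^2$.*

The truncated data matrix is within $2\sqrt\delta\|H\|_F$ of $H$ in spectral norm. On $\mathcal C_N$, this front end therefore satisfies the inequality in (a) with $\alpha=O(\sqrt{\delta/\sigma}+\epsilon/\sigma)$. By Markov's inequality, Gaussian noise with $\nu^2\le c\sigma^2s^2/n$ has the required level with probability at least $0.9995$.

Consequently, under the hypotheses of Theorem 2 with $\alpha=1/50$ and $N=2n$, the AIRM tolerates a noise variance polynomial in $s$ and $\sigma$, while the JBLD requires one exponentially small in $n$. The regularizer in Theorem 3 is very small, and we make no claim about its use in fixed precision arithmetic.

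## IV. An Academic Example

The results above concern pairwise tests. The next example shows that the same effect defeats the clustering step of [1, Algorithm 1], even when the true segmentation and the number of subsystems are supplied.

Consider the two orthogonal subsystems $y_t=gu_{t-k}$, $g=\pm1$. Fix $\psi\in(0,\pi/4)$ and let $\rho=\sin2\psi$. The input vanishes except at multiples of $k$, where

$$u_{jk}=\sqrt n\cos\psi\quad(j\text{ even}),\qquad u_{jk}=g'\sqrt n\sin\psi\quad(j\text{ odd}),$$

with $g'=\pm1$. Both signals have unit power. The record has four segments of length $N$, one for each $(g,g')$, and all samples carry independent $\mathcal N(0,\nu^2)$ noise. As in [1], the segments are the nodes of a graph with weights $\exp(-J(\hat G_i(\epsilon),\hat G_j(\epsilon))/2)$.

**Proposition 1.** *Let $z_0=(1+\nu^2)^{-2}$ and suppose that $1-z_0>(1-\rho^2z_0)^k$. Fix any $\epsilon\ge0$. With probability tending to one as $N\to\infty$, the signs of the Laplacian eigenvector for the second smallest eigenvalue split the segments according to $gg'$. Each cluster then contains one segment of each subsystem.*

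Take $k=10$, the order of the larger example in [1], and $\rho=0.9$. Since $0.19^{10}<6.2\times10^{-8}$, the hypothesis holds for every $\nu\ge2\times10^{-4}$. Clustering therefore fails at a signal-to-noise ratio of about 74 dB, for every fixed regularizer. At that noise level, the sign of a single product $y_{jk}u_{(j-1)k}$ reveals the subsystem with overwhelming probability.

## V. Conclusions

For equal orders and $\kappa\ge3$, we determined the worst case noise tolerance of regularized Gram matrix comparisons up to absolute constants. The guarantee in [1] can be improved substantially, but an exponential dependence on the order is inherent to thresholding the JBLD. For small angles, it persists under any segmentwise denoising that nearly preserves the lagged covariance. Thompson's metric avoids it and is rate optimal among congruence invariant tests on the same embedding.

The hard instances use inputs whose spectra vary between segments, so they do not contradict the good performance reported in [1]. Whether Theorem 2 extends to large angles remains open.

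## Appendix

### Proof of Lemma 1

(i) Put $\lambda_i=\lambda_i(X,X')$. By the Courant–Fischer theorem, $\lambda_i(X+Y,X'+Y)\le\max\{1,\lambda_i\}$. Hence

$$J(X,Y)-J(X',Y)\le\sum_i\big[(\log\lambda_i)_+-\tfrac12\log\lambda_i\big]=\tfrac12d_1(X,X').$$

Exchanging $X$ and $X'$ gives the other inequality.

(ii) We have $\det F=h^2\det A$, and the quadratic form of $F$ at $(-1,x)$ is $h^2+(x-\vartheta)^TA(x-\vartheta)$. The Schur complement of $A+A'$ in $F+F'$ is the minimum over $x$ of the sum of the two forms. This minimum is the numerator in the statement. Substituting in the definition of $J$ proves the formula. □

### Proof of Theorem 1, achievability

We need two preliminary results.

**Lemma 3.** *Let $X=G+\epsilon I$ and $Y=G'+\epsilon I$. For an alike pair,*

$$J(X,Y)\le\log\Lambda_J,\qquad d_2(X,Y)\le\sqrt2\log\Lambda_R,\qquad d_\infty(X,Y)\le\log(1/\sigma).$$

*For an unlike pair, with $\lambda=1+\sigma s^2/\epsilon$,*

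$$J(X,Y)\ge\log(\lambda/4),\qquad d_2(X,Y)\ge\sqrt2\log\lambda,\qquad d_\infty(X,Y)\ge\log\lambda .$$

*Proof.* For an unlike pair, the Rayleigh quotients at the two null vectors give $\lambda_1(X,Y)\ge\lambda$ and $\lambda_{n+1}(X,Y)\le1/\lambda$. The bounds follow, since $2f(\lambda)\ge\log(\lambda/4)$.

For an alike pair, the common null vector $m$ contributes the eigenvalue $1$. Restrict all matrices to $m^\perp$. There $\sigma I\preceq G,G'\preceq I$, which bounds $d_\infty$. Also $X\preceq Y+(G-\sigma I)$, so

$$\sum_i(\lambda_i(X,Y)-1)_+\le\operatorname{tr}\big(Y^{-1}(G-\sigma I)\big)\le n(\kappa-1).$$

The same holds with $X$ and $Y$ exchanged. Thus the $n$ numbers $x_i=\max\{\lambda_i,1/\lambda_i\}$ have mean at most $x_*=2\kappa-1\ge5$.

Let $\varphi$ be $f$ or $\log^2$. On $[1,\infty)$, it is increasing and vanishes at $1$. It is convex up to $1+\sqrt2$ or $e$, respectively, and concave afterwards.

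The tangent at $x_*$ takes the value $\varphi(x_*)-\varphi'(x_*)(x_*-1)$ at $1$. This value increases with $x_*\ge5$, and at $x_*=5$ it exceeds $0.02$ for $f$ and $0.01$ for $\log^2$. The tangent therefore dominates $\varphi$ on the concave part and at both ends of the convex part, hence on all of $[1,\infty)$. It follows that $\sum_i\varphi(x_i)\le n\varphi(x_*)$, which gives the bounds on $J$ and $d_2$. □

**Lemma 4.** *Suppose that the noise has level $\delta$ and $\beta\doteq\sqrt{\delta/\sigma}\le1/4$. Then*

$$d_p(\hat G(\delta),G+\delta I)\le4+5\beta n^{1/p},\qquad\lambda_n(\hat G(0))\ge\sigma/4 .$$

*Moreover, a unit eigenvector $\hat q$ for the smallest eigenvalue of $\hat G(0)$ satisfies $\sin\angle(\hat q,m)\le2\beta$.*

*Proof.* Normalize $\|H\|_F=1$. Then $\|E\|_F\le\sqrt{(n+1)\delta}\le\beta$. For unit $x$, the norms $\|H^Tx\|$ and $\|(H+E)^Tx\|$ differ by at most $\sqrt\delta$. Hence the ratio of the quadratic forms of $\hat G(\delta)$ and $G+\delta I$ lies in $[1/6,6]$.

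For $x\perp m$ we have $\|H^Tx\|\ge\sqrt\sigma$. There the ratio, with or without the regularizer, lies between $(\frac{1-\beta}{1+\beta})^2\ge e^{-5\beta}>1/4$ and its reciprocal. This bounds $\lambda_n(\hat G(0))$. By interlacing, it also places all but two generalized eigenvalues in $[e^{-5\beta},e^{5\beta}]$, which bounds $d_p$.

Finally, $\|(H+E)^T\hat q\|\le\sqrt\delta$, so $\sqrt\sigma\sin\angle(\hat q,m)\le\|H^T\hat q\|\le2\sqrt\delta$. □

The sine of the angle is a metric on lines. Thus $\sin\angle(\hat q,\hat q')$ is at most $4\beta$ for alike pairs and at least $s-4\beta$ for unlike pairs. This gives $\delta_{\rm all}\ge\sigma s^2/100$.

For $J$, $d_2$ and $d_\infty$, let $\Lambda$ be $\Lambda_J$, $\Lambda_R$ and $1/\sigma$, respectively. Take $\epsilon=\delta=c_0\sigma s^2/\Lambda$ with $c_0\le1/16$. The quantities $n\Lambda_J^{-1/2}$ and $\sqrt n\Lambda_R^{-1/2}$ are bounded by absolute constants. By Lemma 4, Lemma 1(i) and the triangle inequality, noise therefore changes each statistic by at most a constant independent of $c_0$.

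In Lemma 3 we have $\lambda\ge\Lambda/c_0$. A sufficiently small absolute $c_0$ thus separates alike from unlike pairs. □

### Proof of Theorem 1, impossibility

Let $\xi_t=[u_{t-1}\cdots u_{t-n}]^T$. For the delay $y_t=u_{t-k}$ we have $r_t=S\xi_t$. The columns of $S$ are $S_j=e_j$ for $j\ne k$, and $S_k=e_k+e_0$. The last $n$ rows of $S$ form the identity, so $S^TS\succeq I$. The following family will also be used for Theorem 2.

**Lemma 5.** *Let $L\ge0$ with $L\sqrt\kappa\le1/128$, and let $N\ge2n$ be a multiple of $n$. There exist $\ell\in[\kappa,2\kappa-1]$, $Z>0$, matrices $T_1,T_2$ with $I\preceq T_i\preceq\ell I$, and two inputs of period $n$ and mean square $2/(n+1)$, such that:*

*(i) $T_2^{-1}T_1$ has the eigenvalues $\ell$ and $1/\ell$, each $k$ times, and $\log\frac{2\kappa-1}{\ell}\le\frac2n+16L$.*

*(ii) For $\gamma\in[0,L]^2$, the periodic response of $y_t=(1+\gamma_1)u_{t-k}+\gamma_2u_{t-1}$ to input $i$ gives a segment in $\mathcal C_N$ with $d_\infty(A(G),T_i/Z)\le9L\sqrt\kappa$. For $\gamma=0$, $G=ST_iS^T/Z$.*

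*Proof.* Define $Z$ and $\ell$ by

$$Z=\frac{(n+1)(1+\ell)}2=n\kappa\Big(\frac{1-2L}{1+2L}\Big)^2.$$

Then $\ell\ge\frac32\kappa-1\ge\kappa$ and $0\le2\kappa-1-\ell\le2\kappa(1/n+8L)$.

Choose $k$ frequencies in $\mathbb Z_n$ that form a set closed under negation. The associated Fourier projector $\Pi$ is real, symmetric and circulant. Put $T_1=I+(\ell-1)\Pi$ and $T_2=I+(\ell-1)(I-\Pi)$. This proves (i). The diagonal entries of $T_i$ equal $(1+\ell)/2$, so $\operatorname{tr}ST_iS^T=Z$.

Let one period of input $i$ be a row of the circulant matrix $(2nT_i/Z)^{1/2}$. Then $\sum_{t=1}^N\xi_t\xi_t^T=2NT_i/Z$. The regressors are $r_t=(S+\Delta)\xi_t$, where $\|\Delta\|_2\le\gamma_1+\gamma_2\le2L$.

Since $S^TS\succeq I$, the matrix $(S+\Delta)T_i(S+\Delta)^T$ has trace between $(1-2L)^2Z$ and $(1+2L)^2Z$. Its $n$-th eigenvalue is at least $(1-2L)^2$. This yields A.1 and $\|H\|_F^2\ge N$. Clearly $\|m\|\le2$.

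Finally, let $\Delta'$ consist of the last $n$ rows of $\Delta$. Then $\|T_i^{1/2}\Delta'^Tx\|\le2L\sqrt\ell\,\|T_i^{1/2}x\|$, so

$$d_\infty(A(G),T_i/Z)\le-2\log(1-2L\sqrt\ell)-2\log(1-2L)\le9L\sqrt\kappa.\qquad\square$$

*Step 1: an unlike pair.* Let $\omega=\sqrt2\tan(\theta/2)$, so that $\omega^2\le2s^2$. The subsystems $y_t=u_{t-k}\pm\omega u_{t-1}$ form the angle $\theta$. Put $b=(1-\sigma(1+\omega^2))/n\ge\sigma$. Consider the two segments with $N=n+1$ whose only nonzero samples are

$$u_{-1}=y_{k-1}=\sqrt b,\qquad u_n=\sqrt\sigma,\qquad y_{n+1}=\pm\omega\sqrt\sigma.$$

Their regressors are $\sqrt bS_2,\dots,\sqrt bS_n,\ 0,\ \sqrt\sigma(e_1\pm\omega e_0)$. Thus $\|H\|_F=1$ and $A(G)=\operatorname{diag}(\sigma,b,\dots,b)$, which gives A.1 by interlacing.

Noise of level $\omega^2\sigma$ can cancel $y_{n+1}$ and make the two segments identical. Hence every tolerated level satisfies $\delta\le2\sigma s^2$, which settles $\delta_{\rm all}$.

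If $\sigma>10^{-3}$, then $n$ and $\kappa$ are bounded and the other three upper bounds follow. From now on, assume that $\sigma\le10^{-3}$ and that an invariant test with regularizer $\epsilon$ tolerates $\delta$.

*Step 2: the spectrum of the noisy unlike pair.* Add the noise $\pm\sqrt\delta$ to $y_n$ only. This noise has level $\delta$. The embedded matrices are $X_\pm/(1+2\delta)$, where

$$X_\pm=W+w_\pm w_\pm^T,\qquad w_\pm=\sqrt\sigma e_1\pm z,\qquad z=\omega\sqrt\sigma e_0+\sqrt\delta e_{k+1},$$

$$W=b\sum_{j=2}^nS_jS_j^T+\delta e_0e_0^T+(1+2\delta)\epsilon I .$$

Reflecting $e_1$ exchanges $X_+$ and $X_-$, so their determinants agree. Their difference has rank two. The generalized spectrum is therefore $(\lambda_U,1,\dots,1,1/\lambda_U)$ for some $\lambda_U\ge1$.

Using $\delta\le2\sigma\le2b$, we obtain

$$\zeta\doteq z^TW^{-1}z\le\frac{2\omega^2\sigma}{\delta+\epsilon}+\frac{2\delta}b\le\frac{4\sigma s^2}{\delta+\epsilon}+4.$$

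Moreover, $w_+w_+^T\preceq2w_-w_-^T+8zz^T$ and $zz^T\preceq\zeta W$, so $\lambda_U\le2+8\zeta$. We also have $\|X_+-X_-\|_2=2\sqrt\sigma\|z\|\le4\sigma$. Hence

$$\lambda_U\le\min\Big\{34+\frac{32\sigma s^2}{\delta+\epsilon},\ 1+\frac{4\sigma}\epsilon\Big\}.\tag{5}$$

*Step 3: an alike pair with the same spectrum.* Let $b'\in[\sigma,\frac1{n+1}]$ and $a=1-(n+1)b'$. Drive the delay $y_t=u_{t-k}$, without noise and with $N=n+1$, by two inputs. The first has $u_0=\sqrt{b'}$ and $u_n=\sqrt a$. The second has $u_{1-n}=\sqrt a$ and $u_1=\sqrt{b'}$. All other input values are zero. The Gram matrices are

$$b'SS^T+ae_1e_1^T\qquad\text{and}\qquad b'SS^T+ae_ne_n^T .$$

Both satisfy A.1. Since $SS^T$ fixes $e_1$ and $e_n$, the regularized pair has spectrum $(\lambda,1,\dots,1,1/\lambda)$ with $\lambda=1+a/(b'+\epsilon)$. As $b'$ varies, $\lambda$ covers the interval $[1,\,1+\frac1{2(\sigma+\epsilon)}]$.

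Suppose that $\delta+\epsilon\ge200\sigma^2s^2$. If $\epsilon\le1/200$, the first bound in (5) gives

$$\lambda_U(\sigma+\epsilon)\le34(\sigma+\epsilon)+0.16+32\sigma<\tfrac12.$$

If $\epsilon>1/200$, the second bound gives $(\lambda_U-1)(\sigma+\epsilon)\le8\sigma<1/2$. In both cases $\lambda_U$ lies in the interval above. An alike pair is then congruent to an unlike pair, a contradiction. Therefore

$$\delta+\epsilon<200\sigma^2s^2,\tag{6}$$

which settles $\delta_{\rm inv}$.

*Step 4: the two threshold tests.* Both tests are invariant, so (6) gives $\epsilon/\sigma\le67/n$. Take the noiseless alike pair of Lemma 5 with $L=0$. On the common range of its Gram matrices, $G\preceq G+\epsilon I\preceq(1+\epsilon/\sigma)G$, and likewise for $G'$. Thus $n$ of the numbers $|\log\lambda_i|$ are within $69/n$ of $\log(2\kappa-1)$. This pair consequently has

$$J\ge\log\Lambda_J-C,\qquad d_2\ge\sqrt2\log\Lambda_R-C.$$

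The unlike pair of Step 2 has $J\le\log\lambda_U$ and $d_2=\sqrt2\log\lambda_U$. Correctness forces $\lambda_U\ge c\Lambda_J$ or $\lambda_U\ge c\Lambda_R$, respectively. Finally, (5) and $\delta\le2\sigma s^2$ give $\lambda_U\le100\sigma s^2/\delta$. This settles $\delta_J$ and $\delta_R$. □

### Proof of Lemma 2

Put $Q=2R$. The inequality $\Gamma(x,x')\le R$ implies

$$h'\le Qh,\qquad\|p-p'\|^2\le Qhh'.\tag{7}$$

Let $M_a$ be a median of $h_a$. Among all rows and columns, choose one whose largest median is least, and call that median $M$. By symmetry, assume that it is a column. Every row then contains a vertex with $M_a\ge M$. Call a vertex *low* if $M_a\le M$, and fix a vertex $o$ of the chosen column.

For each row $j$, there is a walk from $o$ of length between $1$ and $2K$ with two properties. Its last vertex $b_j$ lies in row $j$ and has $M_{b_j}\ge M$, and all earlier vertices are low. To construct it, follow the column to row $j$. Then follow the row towards a vertex of median at least $M$, stopping at the first such vertex. If this walk is empty, step to a neighbor in the column and back.

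Call a point $x$ *regular at* $a$ if $\Pr[\Gamma(x,x_b)>R]\le1/4$ for every neighbor $b$ of $a$. By independence and Markov's inequality, $x_a$ is regular at $a$ with probability at least $1-4(0.04)=0.84$. We may therefore fix a point $(p^*,h^*)$ that is regular at $o$ and has $h^*\le M$.

Suppose that $x$ is regular at $a$ and has height at most $M$, and let $b$ be a low neighbor of $a$. With probability at least $0.5-0.16-0.25>0$, the point $x_b$ is regular at $b$, has height at most $M$, and satisfies $\Gamma(x,x_b)\le R$. Selecting such a value moves $p$ by at most $\sqrt QM$, by (7).

Iterating along the walk yields a regular point $x=(p,h)$ at its penultimate vertex, with $h\le M$ and $\|p-p^*\|\le(2K-1)\sqrt QM$. With probability at least $1/4$, the point $x_{b_j}$ has height at least $M$ and satisfies $\Gamma(x,x_{b_j})\le R$. By (7), it then belongs to

$$\mathcal B=\{(p,h):\ M\le h\le QM,\ \ \|p-p^*\|^2\le4K^2QMh\}.$$

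This set is deterministic and does not depend on $j$. Any two of its points satisfy

$$\Gamma(x,x')\le Q+\frac{8K^2QM(h+h')}{2hh'}\le Q+8K^2Q\le18K^2R.$$

Two of the vertices $b_0,b_{K/2},b_K$ have the same color. By independence, their points both lie in $\mathcal B$ with probability at least $1/16$. □

### Proof of Theorem 2

*Step 1: a grid of experiments.* Apply Lemma 5 with $L=8s$. Let $K$ be the least even positive integer with $K\ge1000L\sqrt{N/(n\nu^2)}$. Then

$$K^2\le C\Big(1+\frac{Ns^2}{n\nu^2}\Big).\tag{8}$$

To each vertex $a\in\{0,\dots,K\}^2$, assign the subsystem $\gamma_a=La/K$. Drive it by input $1$ or $2$, according to the color of $a$. Let $F_a$ be the outputs of the front end in these experiments, run independently.

Let $a,b$ be adjacent. Replacing $\gamma_b$ by $\gamma_a$ in experiment $b$ makes the pair alike. It leaves the input unchanged, and it changes the $N+k\le2N$ output samples by a vector of squared norm at most $4NL^2/(nK^2)$.

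Two Gaussians with covariance $\nu^2I$ and means at distance $d$ have total variation distance at most $d/(2\nu)$. Here this is at most $0.001$. By (b),

$$\Pr[J(F_a,F_b)\le\tau]\ge0.998\qquad(a,b\text{ adjacent}).\tag{9}$$

Call $a,b$ *far* if they differ by at least $K/2$ in one coordinate. Both subsystem vectors have entry $-1$ in position $0$, so Lagrange's identity gives

$$\sin\angle(m_a,m_b)\ge\frac{\|m_a-m_b\|}{\|m_a\|\,\|m_b\|}\ge\frac L8=s.$$

Hence, by (b),

$$\Pr[J(F_a,F_b)>\tau]\ge0.999\qquad(a,b\text{ far}).\tag{10}$$

*Step 2: passage to hyperbolic space.* Put $\alpha'=\alpha+9L\sqrt\kappa$ and $\mu=e^{-\alpha'}/(2Z)$. Write $F_a$ as in (2), and define $x_a=(\sqrt\mu\,\vartheta_a,h_a)$. By (a) and Lemma 5, with probability at least $0.999$ we have $d_\infty(A_a,T_i/Z)\le\alpha'$, where $i$ is the color of $a$.

When this holds at both $a$ and $b$,

$$\mu I\preceq(A_a^{-1}+A_b^{-1})^{-1}\preceq2\kappa e^{2\alpha'}\mu I.$$

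Lemma 1(ii) then gives

$$\log\Gamma(x_a,x_b)\le J(F_a,F_b)-J(A_a,A_b)\le\log\Gamma(x_a,x_b)+\log(2\kappa)+2\alpha'.$$

By Lemma 1(i), $J(A_a,A_b)\ge nf(\ell)-n\alpha'$ if the colors differ, and $J(A_a,A_b)\le n\alpha'$ if they agree.

By (9), each adjacent pair therefore satisfies, with probability at least $0.996$,

$$\Gamma(x_a,x_b)\le R\doteq\exp\big(\tau-nf(\ell)+n\alpha'\big).$$

By (10), each far pair of the same color satisfies, with probability at least $0.997$,

$$\Gamma(x_a,x_b)>R'\doteq\frac1{2\kappa}\exp\big(\tau-(n+2)\alpha'\big).$$

*Step 3: conclusion.* Since $1/16+0.997>1$, Lemma 2 implies $R'<18K^2R$. The threshold $\tau$ cancels, leaving

$$K^2>\frac1{36\kappa}\exp\big(nf(\ell)-(2n+2)\alpha'\big).$$

The function $f$ is $\frac12$-Lipschitz in $\log x$, so Lemma 5(i) gives $nf(\ell)\ge\log\Lambda_J-1-8nL$. Combining this with (8), $2n+2\le2.5n$, $L=8s$ and $\kappa\ge3$ proves (3).

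For the last assertion, note that $\Lambda_J/\kappa$ increases with $\kappa\ge3$, and that $\frac12\log\frac95-\frac3{50}-\frac{220}{1024}>\frac1{60}$. □

### Proof of (4)

Let $D=\big[(H+E)(H+E)^T-N\nu^2I\big]/\|H\|_F^2-G$. We have $\mathbb E\|HE^T\|_F^2=(n+1)\nu^2\|H\|_F^2$. Each entry of $EE^T-N\nu^2I$ has second moment at most $2N\nu^4$. Since $\|H\|_F^2\ge N$, it follows that

$$\mathbb E\|D\|_F^2\le C(n\nu^2+n^2\nu^4)/N.$$

The vector $\hat q$ is also an eigenvector for the smallest eigenvalue of $G+D$, and that eigenvalue has modulus at most $\|D\|_2$. Hence $\sigma\sin\angle(\hat q,m)\le\|G\hat q\|\le2\|D\|_2$.

Under (4), Markov's inequality makes this sine smaller than $s/4$ for both segments with probability at least $0.999$. Thresholding $\sin\angle(\hat q,\hat q')$ at $s/2$ is then correct. □

### Proof of Theorem 3

By Lemma 4, the nonzero eigenvalues of $\tilde G$ and $\tilde G'$ lie in $[\sigma/4,1]$. Let $\chi$ be the sine of the angle between their null vectors $\hat q,\hat q'$. The same lemma gives $\chi^2\le\sigma s^2/128$ for alike pairs and $\chi\ge s/2$ for unlike pairs. Put $\lambda=\sigma s^2/(16\epsilon)$, so that $\log\lambda\ge n\log^2(4/\sigma)$.

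For an unlike pair, the Rayleigh quotients at $\hat q$ and $\hat q'$ give $d_2^2\ge2\log^2\lambda$.

For an alike pair, write $x=a\hat q+x'$ with $x'\perp\hat q$. Then

$$x^T\tilde G'x\le2a^2\chi^2+2\|x'\|^2,\qquad x^T(\tilde G+\epsilon I)x\ge\epsilon a^2+\tfrac\sigma4\|x'\|^2.$$

All generalized eigenvalues are therefore at most $1+\max\{2\chi^2/\epsilon,\,8/\sigma\}\le\lambda/2$. By symmetry, they are at least $2/\lambda$.

On $\hat q^\perp$, the quotient of the form of $\tilde G'+\epsilon I$ by that of $\tilde G+\epsilon I$ is at most $4/\sigma$. On $\hat q'^\perp$, it is at least $\sigma/4$. By the Courant–Fischer theorem, all but the two extreme eigenvalues lie in $[\sigma/4,4/\sigma]$. Hence

$$d_2^2\le2\log^2(\lambda/2)+(n-1)\log^2(4/\sigma)<2\log^2\lambda,$$

where the last step uses $2\log^2\lambda-2\log^2(\lambda/2)\ge\log\lambda$. Neither bound depends on the pair, so a single threshold separates the two cases. □

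### Proof of Proposition 1

By the law of large numbers, the four embedded matrices converge in probability. The samples near the switches do not affect the limits. Up to a common scalar and a common permutation, the limit for $(g,g')$ is block diagonal, with

$$k-1\text{ blocks }\begin{bmatrix}a&gg'\rho\\gg'\rho&a\end{bmatrix}\quad\text{and one block }\begin{bmatrix}a&g&g'\rho\\g&a&gg'\rho\\g'\rho&gg'\rho&a\end{bmatrix}.$$

Here $a=(1+\nu^2)(1+(n+1)\epsilon)$. The small blocks correspond to $(u_{t-j},y_{t-j})$ for $1\le j<k$, and the large one to $(y_t,u_{t-k},y_{t-k})$.

The four determinants agree, so $J$ is ordered by the determinant of the average of the two matrices. Put $z=a^{-2}\le z_0$. After division by $a^{n+1}$, that determinant is:

| Signs that differ | Normalized determinant |
|---|---|
| $g'$ only | $1-z$ |
| $g$ only | $1-\rho^2z$ |
| both | $(1-\rho^2z)^k$ |

The function $1-z-(1-\rho^2z)^k$ is concave on $[0,1]$, vanishes at $0$, and is positive at $z_0$. It is therefore positive on $(0,z_0]$. Thus the edges along which both signs differ are strictly the heaviest.

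The limiting weights depend only on which signs differ. The Laplacian eigenvectors are consequently the functions $1$, $g$, $g'$ and $gg'$. Each nonconstant one has eigenvalue equal to twice the sum of the weights of the two edge types across which it changes sign.

Only $gg'$ is constant across the heaviest edges. Its eigenvalue is therefore the second smallest, and it is simple. The claim follows from the continuity of eigenvectors of simple eigenvalues. □
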